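\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bZ}{\mathbf Z}
\newcommand{\ve}{\mathbf e}\newcommand{\vf}{\mathbf f}\newcommand{\vq}{\mathbf q}
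\newcommand{\vr}{\mathbf r}\newcommand{\vs}{\mathbf s}\newcommand{\vu}{\mathbf u}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\cM}{\mathcal M}

\title{A lumped all-at-once preconditioning and sharp condition number estimates for single-sided preconditioned systems from a non-local evolutionary equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [X. L. Lin, J. Dong, and S. Hon, arXiv:2404.13974], the two factors of a two-sided $\tau$ preconditioner for a time-space fractional diffusion equation are merged into one. This avoids a matrix square root, but the single-sided preconditioned matrix is reported to be ill-conditioned. In this paper, we determine how ill-conditioned it is, and we show that a diagonal scaling removes the defect. We treat constant coefficients on a box in any dimension, the L1 scheme in time, and a class of schemes, containing three standard ones, for Riesz derivatives of orders $\beta_i\in(1,2)$. The $\tau$-matrix is taken with unit factor. Replacing it, under the square root, by the diagonal matrix of its row sums gives (i) a condition number at most $3$; (ii) a GMRES residual that is at least halved in every iteration; (iii) worst-case iteration numbers within one of those of the two-sided method. Without the scaling, we find the exact order of the $\ell^p$ condition number for every $p$. It is bounded independently of the mesh if and only if $p>2/(2-\max_i\beta_i)$, and it tends to $3$ for $p=\infty$. For $p=2$, with $m$ points and order $\beta$ in each direction, it grows like $m^{(\beta-1)/2}$, $m^{1/4}\log m$ or $m^{3\beta/2-2}$ according as $\beta$ is below, at or above $3/2$. No left preconditioner that is block diagonalized by the spatial sine transform lowers the threshold in $p$.
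\end{abstract}

\noindent{\bf Key words:} Preconditioning, all-at-once system, $\tau$-matrix, M-matrix, condition number, weighted GMRES

\noindent{\bf Mathematics Subject Classification:} 65F08; 65F10; 65F35; 15B05

\section{Introduction}

Consider the time-space fractional diffusion problem
\begin{equation}\label{pde}
\begin{cases}
\partial_t^\alpha u(\vx,t)=\sum\limits_{i=1}^d c_i\dfrac{\partial^{\beta_i}u(\vx,t)}{\partial|x_i|^{\beta_i}}+f(\vx,t),&\vx\in\Omega,\ t\in(0,T],\\
u(\vx,t)=0,&\vx\in\partial\Omega,\ t\in(0,T],\\
u(\vx,0)=\psi(\vx),&\vx\in\Omega,
\end{cases}
\end{equation}
on a box $\Omega=\prod_{i=1}^d(\check x_i,\hat x_i)$. Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$; the spatial derivatives are Riesz derivatives of orders $\beta_i\in(1,2)$; the $c_i$ are positive constants.

Collecting all time levels of a finite difference scheme for \eqref{pde} gives an all-at-once system with matrix $\bA=\bB\otimes\bI+\bI\otimes\bT$, where $\bB$ acts in space and $\bT$ in time. An effective preconditioner is $\bP_\omega=\omega\bB_\tau\otimes\bI+\bI\otimes\bT$, where $\omega>0$ and $\bB_\tau$ is the $\tau$-matrix approximation of $\bB$, which the sine transform diagonalizes \cite{HLNS}. We write $\bP=\bP_1$.

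Such preconditioners have been used in two ways. In the two-sided method, introduced by Lin, Ng and Zhi \cite{LNZ}, the square root of the spatial approximation is moved to the right of $\bA$. For Riesz derivatives, Zhao et al.\ \cite{ZWGL} bounded the resulting Euclidean condition number by $2\sqrt3$ with $\omega=1$, provided that $\bT+\bT^\top$ is positive definite. Lin, Dong and Hon \cite{LDH} obtained the bound $3$ with $\omega=\sqrt3/2$. They also proposed the single-sided method, which applies GMRES to $\bP_\omega^{-1}\bA$ and needs no square root, and they bounded its residual by a constant multiple of the two-sided residual. Analyzing a two-sided system and then running a single-sided one is also the approach of \cite{HHCL,SZGS}. In particular, \cite{HHCL} proves mesh-independent GMRES rates for symmetric preconditioners of \eqref{pde} in two-sided form. The factor obtained there for the ideal such preconditioner is $\sin(\alpha\pi/2)$.

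These results give no information on the conditioning of the single-sided matrix. It is described as ill-conditioned in \cite[Remark 2]{LDH} on the basis of numerical evidence from \cite{LNZ}, and we know of no proof or growth rate. Moreover, the residual comparison concerns absolute residuals. The ratio of the two initial residuals can be as large as a negative power of the mesh size, so the comparison does not give a mesh-independent bound for the relative residual. It is therefore natural to ask in which norms $\bP^{-1}\bA$ is ill-conditioned, by how much, and how much of the square root is needed to repair it.

The contribution of this paper has two parts. Both concern the L1 scheme in time and the spatial schemes described in Section \ref{sec:space}, which include the three schemes treated in \cite{LDH}.

Firstly, we show that the square root can be lumped. Let $\bD$ be the diagonal matrix of row sums of $\bB_\tau\otimes\bI$, and let $\kappa_p$ denote the $\ell^p$ condition number. Theorem \ref{thm:lump} states that
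\[
\kappa_p\big(\bD^{1/p}\bP^{-1}\bA\bD^{-1/p}\big)\le3,\qquad 1\le p\le\infty .
\]
So in the maximum norm the single-sided matrix is well-conditioned as it stands. For $p=2$, GMRES for the scaled system reduces the residual by a factor $1/2$ or better in every iteration, for every $\alpha$. For every tolerance, its worst-case iteration number differs by at most one from that of the two-sided method with $\omega=1$ (Theorem \ref{thm:gmres}).

Secondly, we determine the order of $\kappa_p(\bP^{-1}\bA)$ for all $p$, uniformly in the time step (Theorem \ref{thm:order}). It is bounded over all meshes exactly when $p>2/(2-\max_i\beta_i)$. If each direction has $m\ge2$ grid points and order $\beta$, then for every fixed $\omega>0$
\begin{equation}\label{kappa2}
\kappa_2(\bP_\omega^{-1}\bA)\asymp
\begin{cases}
m^{(\beta-1)/2},&1<\beta<3/2,\\
m^{1/4}\log m,&\beta=3/2,\\
m^{3\beta/2-2},&3/2<\beta<2.
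\end{cases}
\end{equation}
No left preconditioner that is block diagonalized by the spatial sine transform has a lower threshold in $p$ (Theorem \ref{thm:nogo}). In the maximum norm, $3$ is the exact limit of the condition number, and $\omega=1$ is the only factor for which it stays bounded (Theorem \ref{thm:max}).

The ill-conditioning comes from the boundary. Solutions for $\bB$ vanish like the power $\beta/2$ of the distance to the boundary, as in the continuous problem \cite{RS}, whereas solutions for $\bB_\tau$ vanish linearly. For second-order elliptic operators, Manteuffel and Parter \cite{MP} showed that mismatched boundary conditions can destroy the $L^2$ conditioning of a single-sided preconditioned operator while preserving its conditioning in the energy norm. Our second part is a quantitative non-local counterpart, in which the boundary conditions agree and the boundary exponents do not.

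The paper proceeds as follows. Section \ref{sec:disc} describes the linear system and the preconditioners. Section \ref{sec:lump} analyzes the lumped preconditioning. Section \ref{sec:cond} treats the unscaled matrix. Section \ref{sec:impl} discusses the implementation, and Section \ref{sec:concl} concludes.

\section{Discretization of \eqref{pde} and the time-space linear system}\label{sec:disc}

Inequalities between vectors or matrices are entrywise, $\one$ is a vector of ones, and $\ve_j$ is a coordinate vector. We put $\kappa_p(\bC)=\|\bC\|_p\|\bC^{-1}\|_p$ and $1/p+1/p'=1$. The notation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Constants may depend on $\alpha,\beta_i,c_i,\Omega,T,p,\omega$ and the spatial scheme, but never on the mesh.

A Z-matrix is a real square matrix with nonpositive off-diagonal entries. We use the following standard facts (see, e.g., \cite{Varga}). If $\bC$ is a Z-matrix with $\bC\one>0$, then so is every principal submatrix, $e^{-t\bC}\ge0$ for $t\geq0$, and $\bC^{-1}=\int_0^\infty e^{-t\bC}dt\ge0$. If also $\bC^\top\one\ge0$, then $\|e^{-t\bC}\|_p\le1$ for all $p$.

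\subsection{Temporal discretization}
Let $\mu=T/N$ and
\[
\rho_n=\frac{n^{1-\alpha}-(n-1)^{1-\alpha}}{\Gamma(2-\alpha)\mu^\alpha},\qquad
\bar\rho_n=\frac1n\sum_{k=1}^n\rho_k=\frac{(n\mu)^{-\alpha}}{\Gamma(2-\alpha)} .
\]
The $\rho_n$ decrease, and $(1-\alpha)\bar\rho_n\le\rho_n\le\bar\rho_n$. The matrix $\bT$ of the L1 scheme \cite{LX,SW} is lower triangular Toeplitz with first column $(\rho_1,\rho_2-\rho_1,\dots,\rho_N-\rho_{N-1})^\top$. It is a Z-matrix whose $n$th row sum is $\rho_n$ and whose $n$th column sum is $\rho_{N+1-n}$. In particular, $\bT+\bT^\top$ is positive definite.

\subsection{Space discretization}\label{sec:space}
On $m$ interior points with step $h$, a Riesz derivative of order $\beta$ is replaced by $-h^{-\beta}\bW$, where $\bW=[w_{|j-k|}]_{j,k=1}^m$. Put
\[
a_k=-w_k\quad(k\ge1),\qquad \sigma_m=w_0-2\sum_{k=1}^{m-1}a_k .
\]
\begin{property}\label{p1}
$a_1\ge a_2\ge\dots\ge0$, and $\sigma_m>0$ for every $m\geq1$.
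\end{property}
\begin{property}\label{p2}
$w_0=2\sum_{k\ge1}a_k$, and $a_k\asymp k^{-1-\beta}$ for $k\ge1$.
\end{property}
Property \ref{p1} is implied by \cite[Property 1]{LDH} and is assumed throughout. Property \ref{p2} is assumed in addition in Section \ref{sec:cond}. The schemes of \cite{CD,MT,SL} have both properties; see the Appendix.

Let $\bar a_k=a_k$ for $k\le m-1$ and $\bar a_k=0$ for $k\geq m$. The $\tau$-matrix approximation of $\bW$ is
\begin{equation}\label{tau}
\tau(\bW)=\bW+\bE,\qquad \bE(j,k)=\bar a_{j+k}+\bar a_{2m+2-j-k}.
\end{equation}
With $\theta_l=\pi l/(m+1)$, it is diagonalized by the symmetric orthogonal matrix $\bS_m=\sqrt{2/(m+1)}\,[\sin j\theta_l]_{j,l=1}^m$, and its eigenvalues are (see, e.g., \cite{HLNS})
\begin{equation}\label{eig}
\lambda_l=\sigma_m+2\sum_{k=1}^{m-1}a_k(1-\cos k\theta_l),\qquad 1\le l\le m.
\end{equation}

\subsection{All-at-once system}
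In direction $i$ we use $m_i$ points, the step $h_i=(\hat x_i-\check x_i)/(m_i+1)$, and the matrix $\bW_i$ of order $\beta_i$. Let $\eta_i=c_ih_i^{-\beta_i}$ and $J=\prod_im_i$. The all-at-once system is
\[
\bA\vu=\vf,\qquad \bA=\bB\otimes\bI_N+\bI_J\otimes\bT,\qquad \bB=\sum_{i=1}^d\eta_i\,\bI\otimes\bW_i\otimes\bI,
\]
where $\bW_i$ occupies the $i$th Kronecker position. Let $\bB_\tau$ be obtained from $\bB$ by replacing each $\bW_i$ with $\tau(\bW_i)$. It is diagonalized by $\bS=\bigotimes_i\bS_{m_i}$. The single-sided preconditioners are
\[
\bP_\omega=\omega\bB_\tau\otimes\bI_N+\bI_J\otimes\bT,\qquad \bP=\bP_1 .
\]
Our $\bB_\tau$ does not contain the factor $\sqrt3/2$ of \cite{LDH}, so the preconditioner of that paper is $\bP_{\sqrt3/2}$. The two-sided system belonging to $\bP$ is
\begin{equation}\label{TS}
\bP_l^{-1}\bA\bP_r^{-1}\hat\vu=\bP_l^{-1}\vf,\qquad \bP_r=\bB_\tau^{1/2}\otimes\bI_N,\quad \bP_l=\bP\bP_r^{-1},\quad \vu=\bP_r^{-1}\hat\vu .
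\end{equation}
We also write
\[
\bR=\bP-\bA,\qquad \bK=\bP^{-1}\bA,\qquad \bG=\bI-\bK=\bP^{-1}\bR .
\]

\section{The lumped preconditioning and the convergence behavior of GMRES}\label{sec:lump}

The matrix in \eqref{TS} equals $\bP_r\bK\bP_r^{-1}$. We replace $\bP_r^2$ by its row sums,
\[
\bD=\diag(\bB_\tau\one)\otimes\bI_N,
\]
and consider the lumped system
\begin{equation}\label{LS}
\bD^{1/2}\bP^{-1}\bA\bD^{-1/2}\tilde\vu=\bD^{1/2}\bP^{-1}\vf,\qquad \vu=\bD^{-1/2}\tilde\vu .
\end{equation}
The analysis starts from a row sum computation that was used in \cite{HLNS} and \cite[Lemma 4]{LDH} to locate eigenvalues.

\begin{lemma}\label{lem:sign}
The matrices $\bW$, $\tau(\bW)$ and $\bW-\bE$ are Z-matrices, and
\begin{equation}\label{rowsum}
[(\bW-\bE)\one]_j=\sigma_m+\bar a_j+\bar a_{m+1-j}>0 .
\end{equation}
Consequently, $\bA$ and $\bP$ are Z-matrices with positive row sums, $\bD$ has a positive diagonal, and
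\begin{equation}\label{half}
\bR=\bR^\top\ge0,\qquad \bR\one\le\tfrac12\bD\one,\qquad \bP\one\ge\bD\one,\qquad \bP^\top\one\ge\bD\one .
\end{equation}
\end{lemma}
\begin{proof}
At most one of the two terms of $\bE(j,k)$ is nonzero, and both indices exceed $|j-k|$. Hence $0\le\bE(j,k)\le a_{|j-k|}$ for $j\ne k$, which gives the signs. With $t_j=\sum_{k\ge j}\bar a_k$,
\[
(\bW\one)_j=\sigma_m+t_j+t_{m+1-j},\qquad (\bE\one)_j=t_{j+1}+t_{m+2-j}.
\]
Subtraction gives \eqref{rowsum}. Thus $\tau(\bW)\one=(\bW-\bE)\one+2\bE\one>2\bE\one$. The remaining claims follow by summing over the directions and using the positive row and column sums of $\bT$.
\end{proof}

Thus $\bA=\bP-\bR$ is a regular splitting in the sense of \cite{Varga}, and $\bG\ge0$.

\begin{theorem}\label{thm:lump}
Assume Property \ref{p1}. For every mesh and every $1\le p\le\infty$,
\[
\|\bI-\bD^{1/p}\bP^{-1}\bA\bD^{-1/p}\|_p\le\tfrac12,\qquad \kappa_p(\bD^{1/p}\bP^{-1}\bA\bD^{-1/p})\le3 .
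\]
In particular, $\kappa_\infty(\bP^{-1}\bA)\le3$.
\end{theorem}
\begin{proof}
By \eqref{half} and $\bP^{-1}\ge0$,
\begin{equation}\label{schur}
\bG\one\le\tfrac12\bP^{-1}\bP\one=\tfrac12\one,\qquad
\one^\top\bD\bG\le\one^\top\bP\bG=\one^\top\bR\le\tfrac12\one^\top\bD .
\end{equation}
The first inequality is the norm bound for $p=\infty$. For $p<\infty$, it gives $|(\bG\vx)_j|^p\le2^{1-p}\sum_k\bG(j,k)|x_k|^p$ by H\"older's inequality. Multiplying by $\bD(j,j)$, summing, and using the second inequality, we obtain
\[
\|\bD^{1/p}\bG\vx\|_p^p\le2^{-p}\|\bD^{1/p}\vx\|_p^p .
\]
Finally, a matrix within distance $1/2$ of $\bI$ has norm at most $3/2$, and its inverse has norm at most $2$.
\end{proof}

\begin{remark}
The case $p=\infty$ gives pointwise error control. The iteration $\vu_{k+1}=\vu_k+\bP^{-1}(\vf-\bA\vu_k)$ at least halves the maximum error in each step. Moreover, for any approximation $\vx$ of $\vu$, the single-sided residual $\vr=\bP^{-1}(\vf-\bA\vx)$ satisfies
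\begin{equation}\label{enclose}
\tfrac23\|\vr\|_\infty\le\|\vu-\vx\|_\infty\le2\|\vr\|_\infty .
\end{equation}
\end{remark}

\begin{remark}
On an arbitrary time mesh, the L1 matrix is still a Z-matrix with $\bT\one>0$, because the kernel $(t-s)^{-\alpha}$ increases with $s$. Let $\vz=\bT^{-\top}\one>0$. Then $(\one\otimes\vz)^\top\bP\ge(\bB_\tau\one\otimes\vz)^\top$, so \eqref{schur} and Theorem \ref{thm:lump} hold with $\bD$ replaced by $\diag(\bB_\tau\one)\otimes\diag(\vz)$. The statements for $p=\infty$ are unchanged.
\end{remark}

\subsection{Convergence behavior of GMRES for system \eqref{LS}}

Define the norms $|\vx|_{\rm L}=\|\bD^{1/2}\vx\|_2$ and $|\vx|_{\rm TS}=\|\bP_r\vx\|_2$. The first is the weaker one, but a single application of $\bG$ makes up the difference.

\begin{lemma}\label{lem:hardy}
For every $\vx\in\mathbb R^{NJ}$, we have $|\vx|_{\rm L}\le|\vx|_{\rm TS}$ and $|\bG\vx|_{\rm TS}\le\frac12|\vx|_{\rm L}$.
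\end{lemma}
\begin{proof}
A symmetric Z-matrix $\bC$ satisfies
\begin{equation}\label{graph}
\vx^\top\bC\vx=\sum_j(\bC\one)_jx_j^2+\frac12\sum_{j\ne k}|\bC(j,k)|(x_j-x_k)^2 .
\end{equation}
Taking $\bC=\bB_\tau\otimes\bI_N$ gives the first claim. Let $\vy=\bG\vx$. We use in turn the positivity of $\bT+\bT^\top$, the Cauchy--Schwarz inequality, and \eqref{half}:
\[
|\vy|_{\rm TS}^2\le\vy^\top\bP\vy=\vy^\top\bR\vx
\le\Big(\sum_j(\bR\one)_jy_j^2\Big)^{1/2}\Big(\sum_j(\bR\one)_jx_j^2\Big)^{1/2}
\le\tfrac12|\vy|_{\rm L}|\vx|_{\rm L}.
\]
Since $|\vy|_{\rm L}\le|\vy|_{\rm TS}$, the second claim follows.
\end{proof}

Let $\Pi_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$. Given an initial guess $\vu_0$ for $\vu$, put $\vr_0=\bP^{-1}(\vf-\bA\vu_0)$. By the minimization property of GMRES \cite{Saad}, the $k$th residual $\vr_k^{\rm L}$ for \eqref{LS} and the $k$th residual $\vr_k^{\rm TS}$ for \eqref{TS} satisfy
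\[
\|\vr_k^{*}\|_2=\min_{q\in\Pi_k}|q(\bK)\vr_0|_*,\qquad *\in\{{\rm L},{\rm TS}\}.
\]
The worst-case relative residuals are $\phi_k^*=\sup_{\vr\ne0}\min_{q\in\Pi_k}|q(\bK)\vr|_*/|\vr|_*$.

\begin{theorem}\label{thm:gmres}
Assume Property \ref{p1}. For every mesh and every $k\ge0$, the following hold.
\begin{description}
\item[(i)] $\|\vr_{k+1}^*\|_2\le\frac12\|\vr_k^*\|_2$ for both systems, with or without restarts.
\item[(ii)] Without restarts and for the same $\vu_0$, $\|\vr_k^{\rm L}\|_2\le\|\vr_k^{\rm TS}\|_2$.
\item[(iii)] $\phi_{k+1}^{\rm L}\le\frac12\phi_k^{\rm TS}$ and $\phi_{k+1}^{\rm TS}\le\frac12\phi_k^{\rm L}$.
\end{description}
Hence, for every relative tolerance, the worst-case iteration numbers of unrestarted GMRES for \eqref{LS} and \eqref{TS} differ by at most one.
\end{theorem}
\begin{proof}
If $q\in\Pi_k$, then $(1-z)q(z)$ belongs to $\Pi_{k+1}$, and its value at $\bK$ is $\bG q(\bK)=q(\bK)\bG$. By Lemma \ref{lem:hardy}, $\bG$ has norm at most $1/2$ in both norms. This gives (i) within each restart cycle. Part (ii) follows from $|\cdot|_{\rm L}\le|\cdot|_{\rm TS}$.

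For (iii), fix $\vr$. If $q\in\Pi_k$ is optimal for the vector $\bG\vr$ in $|\cdot|_{\rm TS}$, then
\[
|q(\bK)\bG\vr|_{\rm L}\le|q(\bK)\bG\vr|_{\rm TS}\le\phi_k^{\rm TS}|\bG\vr|_{\rm TS}\le\tfrac12\phi_k^{\rm TS}|\vr|_{\rm L}.
\]
If instead $q$ is optimal for $\vr$ in $|\cdot|_{\rm L}$, then
\[
|\bG q(\bK)\vr|_{\rm TS}\le\tfrac12|q(\bK)\vr|_{\rm L}\le\tfrac12\phi_k^{\rm L}|\vr|_{\rm L}\le\tfrac12\phi_k^{\rm L}|\vr|_{\rm TS}.\qedhere
\]
\end{proof}

\begin{remark}
Lemma \ref{lem:hardy} and Theorem \ref{thm:gmres} hold for every real temporal matrix with $\bT+\bT^\top$ positive semi-definite. For all such $\bT$, the matrices in \eqref{LS} and \eqref{TS} lie within Euclidean distance $1/2$ of $\bI$, so both have $\kappa_2\le3$. This improves the bound $2\sqrt3$ of \cite{ZWGL}, and shows that the factor $\sqrt3/2$ of \cite{LDH} is not needed to reach $3$.
\end{remark}

\section{Condition numbers of the single-sided preconditioned matrix}\label{sec:cond}

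Properties \ref{p1} and \ref{p2} are both assumed in this section. Since
\begin{equation}\label{KK}
\bK=\bI-\bP^{-1}\bR,\qquad \bK^{-1}=\bI+\bA^{-1}\bR,
\end{equation}
we have to estimate two nonnegative matrices. We first do so in one space dimension without time, and then reduce the general case to that one.

\subsection{One-dimensional estimates}

We treat $\bM=\tau(\bW)$ and $\bM=\bW$ together, with the exponents
\begin{equation}\label{exponents}
(\gamma,\nu)=\begin{cases}(1,\ 2-\beta),&\bM=\tau(\bW),\\ (\beta/2,\ 1-\beta/2),&\bM=\bW.\end{cases}
\end{equation}
In both cases $0<\nu<1$ and $\beta-\gamma=1-\nu$. Let $\delta_j=\min\{j,m+1-j\}$, and let $\chi_n$ be the indicator vector of $\{1,\dots,n\}$. The symbol of $\bW$ satisfies
\begin{equation}\label{symbol}
g(\theta):=2\sum_{k\ge1}a_k(1-\cos k\theta)\asymp|\theta|^\beta,\qquad|\theta|\le\pi .
\end{equation}
Indeed, $1-\cos k\theta\lesssim\min\{1,k^2\theta^2\}$ for all $k$, and $1-\cos k\theta\gtrsim k^2\theta^2$ for $k\le\pi/|\theta|$.

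For a sequence $X$ on $\mathbb Z$, write $(w*X)_j=\sum_{k\in\mathbb Z}w_{|j-k|}X_k$. The next lemma comes from the classical Wiener--Hopf factorization for a random walk on a half-line \cite[Chapter IV]{Spitzer}. We prove it in the form needed here.

\begin{lemma}\label{lem:WH}
There is a nondecreasing sequence $V$, vanishing for $j\le0$, such that $V_j\asymp j^{\beta/2}$ and $(w*V)_j=0$ for $j\ge1$. For every $n\ge1$ there is a sequence $U$, vanishing for $j\le0$, such that
\[
0\le U_j\le V_{2n}^2\ \ (j\geq1),\qquad U_j\ge V_nV_j\ \ (j\le n),\qquad
(w*U)_j=\begin{cases}1,&1\le j\le2n,\\0,&j>2n.\end{cases}
\]
\end{lemma}
\begin{proof}
Write $g=w_0(1-\varphi)$. The Fourier coefficients of $\varphi$ are nonnegative and sum to one. Hence those of $-\log(1-r\varphi)=\sum_{l\geq1} r^l\varphi^l/l$ are nonnegative for $0<r<1$. Since $\log g\in L^1$, dominated convergence as $r\to1$ shows that the Fourier coefficients $\hat c_k$ of $-\log g$ are nonnegative for $k\ge1$. Put
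\[
v(z)=\sum_{k\ge0}v_kz^k=\exp\Big(\frac{\hat c_0}2+\sum_{k\ge1}\hat c_kz^k\Big),\qquad b(z)=\sum_{k\ge0}b_kz^k=\frac1{v(z)},
\]
and $v_k=b_k=0$ for $k<0$. Then $v_k\ge0$. The functions $v$ and $b$ are the outer functions with boundary moduli $g^{-1/2}\in L^1$ and $g^{1/2}\in L^\infty$, so $v\in H^1$ and $b\in H^\infty$ \cite[Chapter 2]{Duren}. On the unit circle $gv=\bar b$, that is,
\begin{equation}\label{wv}
(w*v)_j=b_{-j},\qquad j\in\mathbb Z .
\end{equation}
By \eqref{symbol}, $\log g(\theta)-\beta\log|1-e^{\mathrm i\theta}|$ is bounded. Taking Poisson integrals gives $v(r)\asymp(1-r)^{-\beta/2}$ for $0\le r<1$.

Let $V_j=\sum_{k<j}v_k$. Then $V_j\le e\,v(e^{-1/j})\lesssim j^{\beta/2}$. Also
\[
v(r)\le V_j+r^{j/2}v(\sqrt r)\le V_j+Cr^{j/2}v(r).
\]
Choosing $r=e^{-C'/j}$ with $Ce^{-C'/2}\le1/2$ yields $V_j\gtrsim j^{\beta/2}$.

By \eqref{wv}, $b_l=\sum_{k\geq0}w_{l+k}v_k\le0$ for $l\ge1$. Since $b(r)\to0$ as $r\to1$, we get $b_0=\sum_{l\ge1}|b_l|$. The series defining $w*V$ converges absolutely, so for $j\ge1$
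\[
(w*V)_j=\sum_{k<j}(w*v)_k=\sum_{l\ge0}b_l=0 .
\]

Next, $bv=1$ shows that $\sum_lb_lV_{j-l}$ equals $1$ for $j\ge1$ and $0$ for $j\le0$. Hence $X_j=V_j-V_{j-2n}$ satisfies $b_0X_j=\sum_{l\ge1}|b_l|X_{j-l}$ for $j>2n$. As $X_j=V_j\le V_{2n}$ for $j\le2n$, induction gives $X_j\le V_{2n}$ for all $j$. Define
\[
U_j=\sum_{k=1}^{2n}v_{j-k}V_{2n+1-k}.
\]
Then $0\le U_j\le V_{2n}X_j\le V_{2n}^2$. For $j\le n$ only the terms with $k\le j$ occur, so $U_j\ge V_nV_j$. Finally, for $j\ge1$, \eqref{wv} gives $(w*U)_j=\sum_lb_lV_{2n+1-j-l}$, which has the stated values.
\end{proof}

\begin{lemma}\label{lem:green}
The eigenvalues \eqref{eig} satisfy $\lambda_l\asymp(l/m)^\beta$. Moreover,
\begin{align}
\bM^{-1}(j,k)&\lesssim\min\{\delta_j^\gamma\delta_k^{-\nu},\ \delta_k^\gamma\delta_j^{-\nu}\},\label{green}\\
(\bM^{-1}\bE)(j,k)&\lesssim\delta_k^{-1}\min\{(\delta_j/\delta_k)^\gamma,\ (\delta_k/\delta_j)^\nu\}.\label{kernel}
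\end{align}
\end{lemma}
\begin{proof}
Since $\sigma_m=2\sum_{k\ge m}a_k\asymp m^{-\beta}$, we have $g(\theta_l)/2\le\lambda_l\le g(\theta_l)+\sigma_m$. With \eqref{symbol}, this proves the first claim. Therefore
\[
\tau(\bW)^{-1}(k,k)=\frac2{m+1}\sum_{l=1}^m\frac{\sin^2k\theta_l}{\lambda_l}\lesssim\frac1m\sum_{l=1}^m\theta_l^{-\beta}\min\{1,\delta_k^2\theta_l^2\}\lesssim\delta_k^{\beta-1},
\]
where the sum is split at $l=m/\delta_k$ and $1<\beta<2$ is used. By \eqref{rowsum} and \eqref{graph}, $2\bW-\tau(\bW)=\bW-\bE$ is positive definite. Hence $\bW^{-1}(k,k)\le2\tau(\bW)^{-1}(k,k)$.

There is a vector $\vq>0$ with $\bM\vq\ge0$ and $q_j/q_k\asymp(\delta_j/\delta_k)^\gamma$. For $\tau(\bW)$, take $q_j=\sin j\theta_1$. For $\bW$, take $q_j=\min\{V_j,V_{m+1-j}\}$. To justify the latter choice, note that Lemma \ref{lem:WH} gives $\bW(V_j)_{j=1}^m\ge0$, and likewise for the reflected vector. For a Z-matrix, this inequality is preserved under entrywise minima.

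The vector $\vz=\bM^{-1}(k,k)\vq/q_k-\bM^{-1}\ve_k$ has $z_k=0$ and $(\bM\vz)_j\ge0$ for $j\ne k$. The submatrix of $\bM$ without row and column $k$ has a nonnegative inverse, so $\vz\ge0$. Thus $\bM^{-1}(j,k)\lesssim\delta_k^{\beta-1}(\delta_j/\delta_k)^\gamma=\delta_j^\gamma\delta_k^{-\nu}$, and symmetry gives \eqref{green}.

Finally, $\bE(l,k)\lesssim(\delta_l+\delta_k)^{-1-\beta}$. Since $\nu<1$ and $\gamma<\beta$,
\[
\sum_l\frac{\delta_l^{-\nu}}{(\delta_l+\delta_k)^{1+\beta}}\lesssim\delta_k^{-1-\gamma},\qquad
\sum_l\frac{\delta_l^{\gamma}}{(\delta_l+\delta_k)^{1+\beta}}\lesssim\delta_k^{\nu-1}.
\]
Combining these with the two bounds in \eqref{green} gives \eqref{kernel}.
\end{proof}

Because the time interval is finite, the lower bounds are needed for a truncated inverse. Fix $c_0>0$ and let
\begin{equation}\label{F}
\bF=\int_0^se^{-t\bM}dt,\qquad s\ge c_0m^\beta .
\end{equation}
This matrix is symmetric and nonnegative. In the next two lemmas the constants may depend on $c_0$.

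\begin{lemma}\label{lem:barrier}
There is an integer $L\ge2$, independent of $m$, such that $(\bF\chi_{Ln})_j\gtrsim n^{1-\nu}j^\gamma$ for all integers $1\le j\le n\le m/L$.
\end{lemma}
\begin{proof}
We construct $\vy\in\mathbb R^m$ with
\begin{equation}\label{barrier}
0\le\vy\le Cn^\beta\chi_{Ln},\qquad \bM\vy\le C\chi_{Ln},\qquad y_j\gtrsim n^{1-\nu}j^\gamma\quad(j\le n).
\end{equation}
As $\bM$ is a Z-matrix, the middle inequality has to be checked only where $y_j>0$.

For $\bM=\bW$, let $y_j=\max\{U_j-\frac12V_nV_j,0\}$ for $j\in\mathbb Z$. This vanishes for $j\le0$. It also vanishes when $V_j\ge2V_{2n}^2/V_n$, and hence for $j>Ln$ if $L$ is a large constant. Where $y_j>0$, the signs of the weights give
\[
(\bW\vy)_j=(w*y)_j\le\big(w*(U-\tfrac12V_nV)\big)_j\le1 .
\]
Also $y_j\le V_{2n}^2\lesssim n^\beta$, and $y_j\ge\frac12V_nV_j$ for $j\le n$. This proves \eqref{barrier}.

For $\bM=\tau(\bW)$, fix an odd function $\zeta\in C^2(\mathbb R)$, supported in $[-2,2]$, with $\zeta\ge0$ on $[0,2]$ and $\zeta(x)=x$ on $[0,1]$. Let
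\[
Y_j=n^\beta\sum_{l\in\mathbb Z}\zeta\Big(\frac{j-2l(m+1)}n\Big),\qquad \vy=(Y_j)_{j=1}^m=\big(n^\beta\zeta(j/n)\big)_{j=1}^m .
\]
The translates have disjoint supports, and $Y$ is odd and $(2m+2)$-periodic. By \eqref{tau},
\[
(\tau(\bW)\vy)_j=\sigma_my_j+\sum_{k=1}^{m-1}a_k(2Y_j-Y_{j+k}-Y_{j-k})
\lesssim1+n^\beta\sum_{k\geq1}k^{-1-\beta}\min\{1,k^2/n^2\}\lesssim1 .
\]
Since $y_j=n^{\beta-1}j$ for $j\le n$, \eqref{barrier} holds again.

In both cases, for $0\le t\le s$,
\[
\vy=e^{-t\bM}\vy+\int_0^te^{-t'\bM}\bM\vy\,dt'\le e^{-t\bM}\vy+C\bF\chi_{Ln}.
\]
Averaging over $t\in[0,s]$ gives $\vy\le s^{-1}\bF\vy+C\bF\chi_{Ln}\lesssim\bF\chi_{Ln}$, because $n^\beta\lesssim s$.
\end{proof}

The growth rates are expressed through
\[
\Phi_m(x)=\begin{cases}m^x,&x>0,\\ \log(m+1),&x=0,\\ 1,&x<0.\end{cases}
\]

\begin{lemma}\label{lem:norm}
Let $1\le p\le\infty$. Then $\|\bM^{-1}\bE\|_p\lesssim\Phi_m(1/p-\nu)$. If $1/p\ge\nu$ and $m$ is sufficiently large, then
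\[
\|\bF\bE\|_p\gtrsim\Phi_m(1/p-\nu),\qquad
\|\bF\ve_1\|_p\gtrsim\begin{cases}m^{1/p-\nu},&1/p>\nu,\\(\log m)^{1/p},&1/p=\nu.\end{cases}
\]
\end{lemma}
\begin{proof}
Partition the indices into the sets $\{j:2^r\le\delta_j<2^{r+1}\}$, $0\le r\le\log_2m$. The $r$th set has at most $2^{r+1}$ elements. An $n_1\times n_2$ matrix with entries bounded by $\varepsilon$ has $p$-norm at most $\varepsilon n_1^{1/p}n_2^{1/p'}$. So by \eqref{kernel}, the block $(r,r')$ of $\bM^{-1}\bE$ has norm $\lesssim2^{l/p}\min\{2^{\gamma l},2^{-\nu l}\}$, where $l=r-r'$. Blocks with the same $l$ occupy disjoint rows and columns. Hence
\[
\|\bM^{-1}\bE\|_p\lesssim\sum_{l<0}2^{l(1/p+\gamma)}+\sum_{0\le l\le\log_2m}2^{l(1/p-\nu)}\lesssim\Phi_m(1/p-\nu).
\]

Let $1/p>\nu$ and $n=\lfloor m/L\rfloor$. By Lemma \ref{lem:barrier},
\[
\|\bF\ve_1\|_p\ge\frac{(\bF\chi_{Ln})_1}{\|\chi_{Ln}\|_{p'}}\gtrsim m^{1-\nu-1/p'}=m^{1/p-\nu}.
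\]
Since $\bE\ve_1\ge a_2\ve_1$, the same lower bound holds for $\|\bF\bE\|_p$.

Let $1/p=\nu$, so that $1/p'=1-\nu$. Put $\vz=\sum_nn^{\nu-1}\chi_{Ln}$, where $n$ runs through the powers of two up to $m/L$. Then $z_j\lesssim j^{-1/p'}$, and so $\|\vz\|_{p'}\lesssim(\log m)^{1/p'}$. For $j\le\sqrt m$, the number of terms with $n\ge j$ is $\gtrsim\log m$. For such $j$, Lemma \ref{lem:barrier} therefore gives
\[
(\bF\vz)_j\gtrsim j^\gamma\log m,\qquad
(\bE\bF\vz)_j\ge\sum_{k\le j}a_{j+k}(\bF\vz)_k\gtrsim j^{-1/p'}\log m .
\]
Thus $\|\bF\bE\|_p=\|\bE\bF\|_{p'}\ge\|\bE\bF\vz\|_{p'}/\|\vz\|_{p'}\gtrsim\log m$. Likewise $\|\bF\ve_1\|_p\ge(\bF\vz)_1/\|\vz\|_{p'}\gtrsim(\log m)^{1/p}$.
\end{proof}

\subsection{Estimates for the all-at-once matrix}

Fix a direction $i$, and use the one-dimensional notation with $m=m_i$ and $\beta=\beta_i$. Let $(\cM,\bM)$ be either $(\bP,\tau(\bW))$ or $(\bA,\bW)$. After reordering the unknowns,
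\begin{equation}\label{split}
\cM=\eta_i\bM\otimes\bI+\bI\otimes\bQ,\qquad \cM^{-1}=\int_0^\infty e^{-t\eta_i\bM}\otimes e^{-t\bQ}\,dt .
\end{equation}
Here $\bQ$ is the Kronecker sum of $\bT$ and the matrices $\eta_{i'}\bM_{i'}$ of the other directions. It is a Z-matrix with positive row and column sums. The contribution of direction $i$ to $\bR$ is $\bR_i=\eta_i\bE\otimes\bI$. The number $t_0=1/(2\bar\rho_N)=\Gamma(2-\alpha)T^\alpha/2$ is independent of the mesh, and we take $s=t_0\eta_i\asymp m^\beta$ in \eqref{F}.

\begin{lemma}\label{lem:reduce}
\textbf{\textup{(i)}} Let $\bX\ge0$ be an $m\times m$ matrix and $1\le p\le\infty$. The block $(j,k)$ of $\cM^{-1}(\eta_i\bX\otimes\bI)$ has $p$-norm at most $(\bM^{-1}\bX)(j,k)$, and
\[
\|\bF\bX\|_p\lesssim\|\cM^{-1}(\eta_i\bX\otimes\bI)\|_p\le\|\bM^{-1}\bX\|_p .
\]
\textbf{\textup{(ii)}} There is $\vy\ge0$ with $\vy^\top\one=1$, $\vy^\top\bQ\one\lesssim1$, and $\vy^\top e^{-t\bQ}\le\vy^\top$ for all $t\ge0$.
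\end{lemma}
\begin{proof}
The block estimate follows from \eqref{split} and $\|e^{-t\bQ}\|_p\le1$, and it implies the upper bound.

For the lower bound, let $n_Q$ be the order of $\bQ$. We claim that $\one^\top e^{-t\bQ}\one\gtrsim n_Q$ for $t\le t_0$. This quantity is a product over the terms of the Kronecker sum. For time, $\one^\top e^{-t\bT}\le\one^\top$ gives
\[
\one^\top e^{-t\bT}\one=N-\int_0^t\one^\top e^{-t'\bT}\bT\one\,dt'\ge N(1-t\bar\rho_N)\ge N/2 .
\]
For a direction $i'\ne i$, let $\vs=(\sin(\pi j/(m_{i'}+1)))_j$. Then $0\le\vs\le\one$ and $\|\vs\|_2^2=(m_{i'}+1)/2$. Since $\bW_{i'}\le\tau(\bW_{i'})$ entrywise, Lemma \ref{lem:green} gives
\begin{equation}\label{rayleigh}
\eta_{i'}\vs^\top\bM_{i'}\vs\le\eta_{i'}\vs^\top\tau(\bW_{i'})\vs\le C\|\vs\|_2^2 .
\end{equation}
By the spectral theorem and Jensen's inequality,
\[
\one^\top e^{-t\eta_{i'}\bM_{i'}}\one\ge\vs^\top e^{-t\eta_{i'}\bM_{i'}}\vs\ge e^{-Ct_0}\|\vs\|_2^2 .
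\]
This proves the claim. For $\vx,\vz\ge0$, it follows from \eqref{split} that
\[
(\vz\otimes\one)^\top\cM^{-1}(\eta_i\bX\otimes\bI)(\vx\otimes\one)\gtrsim n_Q\,\vz^\top\bF\bX\vx .
\]
Divide by $\|\vz\otimes\one\|_{p'}\|\vx\otimes\one\|_p=n_Q\|\vz\|_{p'}\|\vx\|_p$ and take the supremum to finish (i).

For (ii), let $\vy$ be the Kronecker product of $N^{-1}\one$ and the Perron vectors of the matrices $\bM_{i'}^{-1}$, each normalized to have sum one. Then $\vy^\top\bQ\ge0$, so $\vy^\top e^{-t\bQ}$ is nonincreasing in $t$. By \eqref{rayleigh}, $\vy^\top\bQ\one=\bar\rho_N+\sum_{i'\ne i}\eta_{i'}\lambda_{\min}(\bM_{i'})\lesssim1$.
\end{proof}

The next lemma allows us to change the factor $\omega$. It is not used for $\omega=1$.

\begin{lemma}\label{lem:omega}
If $\omega>0$ and $1<p<\infty$, then $\|\bP_\omega^{-1}\bP\|_p\lesssim1$ and $\|\bP^{-1}\bP_\omega\|_p\lesssim1$.
\end{lemma}
\begin{proof}
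The matrix $\bB_\tau\otimes\bI$ commutes with $\bP_\omega$, and $\bP_\omega-\bP=(\omega-1)\bB_\tau\otimes\bI$. So it suffices to prove, for every fixed $\omega>0$,
\begin{equation}\label{maxreg}
\|(\omega\bB_\tau\otimes\bI)\vx\|_p\lesssim\|\bP_\omega\vx\|_p .
\end{equation}
For $p=2$ this holds with constant one, because the cross term $\omega\vx^\top[\bB_\tau\otimes(\bT+\bT^\top)]\vx$ in $\|\bP_\omega\vx\|_2^2$ is nonnegative.

For general $p$ we use two published results.
\begin{description}
\item[(a)] If a self-adjoint, strongly continuous semigroup on $L^2$ is contractive on every $L^q$, $1\le q\le\infty$, then its generator has maximal regularity on $L^p$ \cite{Lamberton}. It is therefore $R$-sectorial of angle $\pi/2$ there \cite{Weis}, in the convention of \cite[Theorem 1]{JLZ}.
\item[(b)] If $\mathcal L$ is $R$-sectorial of angle $\alpha\pi/2$ on a UMD space $X$, then the L1 solution of $\partial_t^\alpha u=\mathcal Lu+f$ with $u(0)=0$ satisfies $\sum_{n=1}^N\|\mathcal Lu^n\|_X^p\le C\sum_{n=1}^N\|f^n\|_X^p$, with $C$ independent of $N$ and $\mu$ \cite[Theorem 7]{JLZ}.
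\end{description}
Let $\mathcal L$ be the direct sum of the matrices $-\omega\bB_\tau$ over the countably many spatial meshes, acting on $X=\ell^p$. Each $\bB_\tau$ is a symmetric Z-matrix with positive row sums, so (a) applies. Then (b) gives \eqref{maxreg} with one constant for all meshes.
\end{proof}

\begin{theorem}\label{thm:order}
Assume Properties \ref{p1} and \ref{p2}. Let either $\omega=1$ and $1\le p\le\infty$, or $\omega>0$ and $1<p<\infty$. Then, uniformly in $N,m_1,\dots,m_d$,
\[
\|\bP_\omega^{-1}\bA\|_p\asymp\max_i\Phi_{m_i}\Big(\frac1p-2+\beta_i\Big),\qquad
\|\bA^{-1}\bP_\omega\|_p\asymp\max_i\Phi_{m_i}\Big(\frac1p-1+\frac{\beta_i}2\Big).
\]
In particular, $\kappa_p(\bP_\omega^{-1}\bA)$ is bounded over all meshes if and only if $p>2/(2-\max_i\beta_i)$, and \eqref{kappa2} holds.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:omega}, we may take $\omega=1$. Let $\cM$ be $\bP$ or $\bA$, and let $\nu_i$ be the corresponding exponent \eqref{exponents} in direction $i$. Nonnegativity gives
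\[
\max_i\|\cM^{-1}\bR_i\|_p\le\|\cM^{-1}\bR\|_p\le\sum_i\|\cM^{-1}\bR_i\|_p .
\]
By Lemmas \ref{lem:norm} and \ref{lem:reduce}, $\|\cM^{-1}\bR_i\|_p\lesssim\Phi_{m_i}(1/p-\nu_i)$. The reverse bound holds when $1/p\ge\nu_i$ and $m_i$ is large. In all other cases $\Phi_{m_i}(1/p-\nu_i)\asymp1$. Hence
\[
1+\|\cM^{-1}\bR\|_p\asymp\max_i\Phi_{m_i}(1/p-\nu_i).
\]
By \eqref{KK} and nonnegativity, $\|\bK^{-1}\|_p\asymp1+\|\bA^{-1}\bR\|_p$. By Theorem \ref{thm:lump}, the eigenvalues of $\bK$ have modulus at least $1/2$. Thus $\|\bK\|_p\ge\max\{1/2,\|\bG\|_p-1\}$, which gives $\|\bK\|_p\asymp1+\|\bP^{-1}\bR\|_p$. This proves both estimates. The threshold follows because $1-\beta_i/2<2-\beta_i$, and \eqref{kappa2} is the case $p=2$.
\end{proof}

One might try to remove the growth by choosing other eigenvalues for $\bB_\tau$, or by changing the temporal matrix separately for each sine mode. The next theorem excludes all such attempts.

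\begin{theorem}\label{thm:nogo}
Assume Properties \ref{p1} and \ref{p2}. Let $\tilde\bP=(\bS\otimes\bI_N)\,\mathrm{blkdiag}(\bC_1,\dots,\bC_J)\,(\bS\otimes\bI_N)$ with arbitrary invertible $N\times N$ matrices $\bC_j$. For every direction $i$,
\[
\kappa_p(\tilde\bP^{-1}\bA)\gtrsim
\begin{cases}m_i^{1/p-1+\beta_i/2},&1\le p<2/(2-\beta_i),\\(\log m_i)^{1/p},&p=2/(2-\beta_i),\end{cases}
\]
with a constant independent of the mesh and of the $\bC_j$.
\end{theorem}
\begin{proof}
Since $\kappa_p\ge1$, we may assume that $m=m_i$ is large. Let $\bX=\mathrm{tridiag}(1,0,1)$ have order $m$, and let $\mathcal X=\bX\otimes\bI$ in the ordering of \eqref{split}. As $\bS_m$ diagonalizes $\bX$, the matrices $\mathcal X$ and $\tilde\bP$ commute. Hence
\[
(\tilde\bP^{-1}\bA)^{-1}\mathcal X(\tilde\bP^{-1}\bA)=\bA^{-1}\mathcal X\bA=\mathcal X+\bA^{-1}\big[\eta_i(\bX\bW-\bW\bX)\otimes\bI\big].
\]
Direct multiplication gives $(\bX\bW-\bW\bX)\ve_2=a_2\ve_1+a_{m-1}\ve_m\ge a_2\ve_1$. Multiply the identity on the right by $\ve_2\ve_2^\top\otimes\bI$, which has norm one. Using $\|\mathcal X\|_p\le2$, $\bA^{-1}\ge0$ and Lemma \ref{lem:reduce}, we obtain
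\[
2\kappa_p(\tilde\bP^{-1}\bA)+2\ge a_2\|\bA^{-1}(\eta_i\ve_1\ve_2^\top\otimes\bI)\|_p\gtrsim\|\bF\ve_1\|_p .
\]
Now apply Lemma \ref{lem:norm} with $\nu=1-\beta_i/2$.
\end{proof}

\begin{remark}
If all $\beta_i<3/2$, Theorems \ref{thm:order} and \ref{thm:nogo} show that $\bP_\omega$ attains the smallest order of $\kappa_2$ in this class. We make no such claim when some $\beta_i\ge3/2$. Both theorems concern condition numbers, and they do not contradict the small iteration numbers observed in \cite{LDH} for a smooth solution.
\end{remark}

It remains to examine the constant $3$ and the factor $\omega$ in the maximum norm, where Lemma \ref{lem:omega} is unavailable. Part (ii) below adapts the idea behind the failure of maximal regularity in the supremum norm \cite{Baillon}: modes of different scales are excited on disjoint time intervals.

\begin{theorem}\label{thm:max}
Assume Properties \ref{p1} and \ref{p2}, and let $m=\max_im_i$.
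\begin{description}
\item[(i)] As $m\to\infty$, uniformly in the other mesh parameters,
\[
\|\bP^{-1}\bA\|_\infty\to\tfrac32,\qquad\|\bA^{-1}\bP\|_\infty\to2,\qquad\kappa_\infty(\bP^{-1}\bA)\to3 .
\]
\item[(ii)] For every fixed $\omega>0$ with $\omega\ne1$, $\kappa_\infty(\bP_\omega^{-1}\bA)\gtrsim\log\min\{N,m\}$.
\end{description}
\end{theorem}
\begin{proof}
Choose a direction $i$ with $m_i=m$.

(i) The upper bounds $3/2$ and $2$ follow from Theorem \ref{thm:lump}. In the notation of \eqref{split}, put
\[
\boldsymbol\xi=\eta_i(\bW-\bE)\one\otimes\one+\one\otimes\bQ\one\ge0,\qquad k=\lfloor\sqrt m\rfloor .
\]
Let $\vy$ be as in Lemma \ref{lem:reduce}(ii). By \eqref{split}, \eqref{rowsum} and \eqref{green},
\begin{align*}
(\ve_k\otimes\vy)^\top\cM^{-1}\boldsymbol\xi
&\le\ve_k^\top\bM^{-1}\big[(\bW-\bE)\one+C\eta_i^{-1}\one\big]\\
&\lesssim k^{-\nu}\sum_j\delta_j^{\gamma-1-\beta}+m^{-\beta}k^\gamma\sum_j\delta_j^{-\nu}
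\lesssim k^{-\nu}+(k/m)^\gamma .
\end{align*}
The left side is an average over the $k$th block. So that block contains an index $x$ with $\varepsilon:=(\cM^{-1}\boldsymbol\xi)_x\lesssim k^{-\nu}+(k/m)^\gamma$, and this bound tends to zero.

For $\cM=\bA$, we have $\bA\one=\bR_i\one+\boldsymbol\xi$. Hence $\|\bK^{-1}\|_\infty\ge1+(\bA^{-1}\bR_i\one)_x=2-\varepsilon$.

For $\cM=\bP$, we have $\bP\one=2\bR_i\one+\boldsymbol\xi$, so row $x$ of $\bP^{-1}\bR_i$ has sum $(1-\varepsilon)/2$. By Lemma \ref{lem:reduce}(i) and \eqref{kernel}, its diagonal entry is $\lesssim1/k$. Since $\bG\ge\bP^{-1}\bR_i$, the off-diagonal entries in row $x$ of $\bG$ have a sum $\Sigma\ge(1-\varepsilon)/2-C/k$. By \eqref{schur}, $\bG(x,x)\le1/2-\Sigma$. Therefore
\[
\|\bK\|_\infty\ge1-\bG(x,x)+\Sigma\ge\tfrac12+2\Sigma\ge\tfrac32-\varepsilon-2C/k .
\]

(ii) For $\lambda>0$, the matrix $\lambda(\bT+\lambda\bI)^{-1}$ is nonnegative and lower triangular Toeplitz. Let $z_0(\lambda),\dots,z_{N-1}(\lambda)$ be its first column, and let $\Theta_n(\lambda)=\sum_{l<n}z_l(\lambda)$. Then $\Theta_n$ is nondecreasing in $n$, and $(\bT+\lambda\bI)\Theta=\lambda\one$. Monotonicity gives
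\[
(\bT\Theta)_n\ge\rho_n\Theta_n,\qquad \sum_{l=1}^n(\bT\Theta)_l=\sum_{l=1}^n\rho_{n+1-l}\Theta_l\le n\bar\rho_n\Theta_n .
\]
Inserting these into the $n$th equation and into the sum of the first $n$ equations, we get
\begin{equation}\label{relax}
\frac{\lambda}{\lambda+\bar\rho_n}\le\Theta_n(\lambda)\le\frac{\lambda}{\lambda+\rho_n}.
\end{equation}

Let $\bZ=\bP_\omega^{-1}(\omega\bB_\tau\otimes\bI)$. For each $0\le l<N$, choose an eigenvalue $\lambda^{(l)}$ of $\omega\bB_\tau$ and an eigenvector $\vs^{(l)}$ whose entries are products of sines. The moduli of these entries are at most $1$. Their mean is at least their mean square, which is at least $2^{-d}$. For any choice of signs, $\sum_l\pm\vs^{(l)}\otimes\ve_{N-l}$ has maximum norm at most one. Its image under $\bZ$ has the value $\sum_l\pm z_l(\lambda^{(l)})s_j^{(l)}$ at the spatial point $j$ and the final time. Choosing the signs for each $j$ and averaging over $j$ yields
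\begin{equation}\label{baillon}
\|\bZ\|_\infty\ge2^{-d}\sum_{l=0}^{N-1}z_l(\lambda^{(l)}).
\end{equation}

By Lemma \ref{lem:green}, $\omega\bB_\tau$ has an eigenvalue $\asymp j^{\beta_i}$ for each $1\le j\le m$; take the first sine mode in the other directions. So there is a constant $C_0\geq1$ such that, whenever $C_0\le\rho_n\le m$, some eigenvalue $\lambda$ lies in $[\rho_n/C_0,\rho_n]$. Fix an integer $L_0$ with $L_0^\alpha\ge3C_0/(1-\alpha)$, and suppose also that $L_0n\le N$. Then $\bar\rho_{L_0n}\le\lambda/3$, and \eqref{relax} gives
\[
\sum_{n\le l<L_0n}z_l(\lambda)=\Theta_{L_0n}(\lambda)-\Theta_n(\lambda)\ge\tfrac34-\tfrac12=\tfrac14 .
\]
Since $\rho_n\asymp(N/n)^\alpha$, at least $c\log\min\{N,m\}-C$ powers $n$ of $L_0$ meet these conditions, with $c>0$. The corresponding ranges of $l$ are disjoint. So \eqref{baillon} gives $1+\|\bZ\|_\infty\gtrsim\log\min\{N,m\}$.

Finally, $\bP_\omega^{-1}\bP=\bI+(\omega^{-1}-1)\bZ$, while the eigenvalues of its inverse are at least $\min\{1,\omega\}$. As condition numbers are at least one, it follows that $\kappa_\infty(\bP_\omega^{-1}\bP)\gtrsim\log\min\{N,m\}$. By Theorem \ref{thm:lump}, $\kappa_\infty(\bP_\omega^{-1}\bP)\le3\kappa_\infty(\bP_\omega^{-1}\bA)$, which completes the proof.
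\end{proof}

\section{The implementation}\label{sec:impl}

By the proof of Lemma \ref{lem:sign}, the one-dimensional row sums are
\[
(\tau(\bW)\one)_j=\sigma_m+t_j+t_{j+1}+t_{m+1-j}+t_{m+2-j},\qquad t_j=\sum_{k=j}^{m-1}a_k .
\]
Hence $\bD$ is formed once, in $\mathcal O(J)$ operations. Under Property \ref{p2} these sums are $\asymp\delta_j^{-\beta}$, so $\bD$ gives more weight to residuals near the boundary. The product of the matrix in \eqref{LS} with a vector $\vx$ is computed as follows.
\begin{align*}
&\text{Step 1:}\quad \vx_1=\bA(\bD^{-1/2}\vx).\\
&\text{Step 2:}\quad \vx_2=\bP^{-1}\vx_1.\\
&\text{Step 3:}\quad \vx_3=\bD^{1/2}\vx_2.
\end{align*}
Step 1 uses fast Toeplitz products. Step 2 is carried out as in \cite{LDH}, by two spatial sine transforms and $J$ triangular Toeplitz solves \cite{CM}. The total is $\mathcal O(NJ\log(NJ))$ operations, and it exceeds the cost of the single-sided product by $2NJ$ multiplications.

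Equivalently, one may keep the single-sided system and use the inner product $\vx^\top\bD\vy$ in the Arnoldi process. This is the weighted GMRES method of Essai \cite{Essai} with a fixed weight. The two-sided product as implemented in \cite{ZWGL} uses four sine transforms, although this can be reduced to two by iterating in sine coordinates. The lumped method needs only a routine that applies $\bP^{-1}$. On termination, \eqref{enclose} bounds the maximum algebraic error from both sides.

\section{Conclusion}\label{sec:concl}

For the schemes considered here, the single-sided $\tau$-preconditioned all-at-once matrix is ill-conditioned in the Euclidean norm, at the rates given by Theorem \ref{thm:order}. No left preconditioner that is block diagonalized by the spatial sine transform makes it well-conditioned in that norm. The defect is nevertheless one of diagonal scaling. With unit factor, the matrix has condition number at most $3$ in the maximum norm, and lumping the square root of the two-sided method gives the same bound in the Euclidean norm. The resulting GMRES solver at least halves the residual in each step, and its worst-case iteration number is within one of the two-sided one. All results are theoretical, and no numerical experiments are reported. The proofs use constant coefficients and the sign pattern of Property \ref{p1}, so high-order spatial schemes without that pattern are not covered.

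\appendix
\section{Verification of Property \ref{p2} for three spatial schemes}

For the schemes of \cite{CD,MT,SL}, Property \ref{p1} and the identity $w_0=2\sum_{k\ge1}a_k$ are recorded in the appendices of \cite{LDH}. Since the $a_k$ are nonincreasing, it remains to check that $k^{1+\beta}a_k$ has a positive finite limit. Below, $C_\beta$ denotes a positive constant that depends on the scheme.

For the fractional centered difference \cite{CD},
\[
a_k=C_\beta\frac{\Gamma(k-\beta/2)}{\Gamma(k+1+\beta/2)},\qquad k\ge1 .
\]
For the shifted Gr\"unwald scheme \cite{MT},
\[
a_k=C_\beta\frac{\Gamma(k+1-\beta)}{\Gamma(k+2)},\qquad k\ge2 .
\]
In both cases the claim follows from $\Gamma(k+x)/\Gamma(k+y)\sim k^{x-y}$.

For the weighted scheme \cite{SL} and $k\ge3$, $a_k$ is $C_\beta$ times the fourth central difference of $x^{3-\beta}$ at $x=k$. By the mean value theorem,
\[
a_k=C_\beta(3-\beta)(2-\beta)(\beta-1)\beta\,\xi_k^{-1-\beta}\qquad\text{for some }\xi_k\in(k-2,k+2),
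\]
and the claim follows again.

\end{document}
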